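# Fast Rates for All Convex Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Sridharan, Srebro and Shalev-Shwartz showed that, for each convex Lipschitz loss, empirical minimization of a linear prediction objective with a strongly convex regularizer converges at rate $1/n$. We ask whether one sample achieves this for all such losses simultaneously, so that the loss may be chosen after seeing the data. It does not, and we determine the correct rate. With Euclidean regularization it is $n^{-6/7}$. With a regularizer that is strongly convex in an arbitrary norm it is $n^{-4/5}$, and the entropy regularizer attains this worst case. Both upper bounds are dimension-free, have no logarithmic factors, and cover approximate minimizers. The matching lower bounds hold for every learning algorithm.

## 1 Introduction

Given a loss $\ell:\mathbb R\to\mathbb R$ and a regularizer $r$, consider the objective

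$$F_\ell(w)=\mathbb E\,[\ell(\langle w,x\rangle-b)]+r(w),\qquad w\in W. \tag{1}$$

In regression, $b$ is the response. In classification, $b=0$ and the label is absorbed into $x$. Let $\hat F_\ell$ be the same objective with $\mathbb E$ replaced by the average $\hat{\mathbb E}$ over $n$ i.i.d. examples. Denote the population and empirical sub-optimalities by

$$S_\ell(w)=F_\ell(w)-\min F_\ell,\qquad \hat S_\ell(w)=\hat F_\ell(w)-\min\hat F_\ell .$$

Suppose that $\ell$ is convex and $L$-Lipschitz, $\|x\|_*\le B$, and $r$ is $\lambda$-strongly convex. Sridharan, Srebro and Shalev-Shwartz [1] proved that, for any $a>0$, with probability $1-\delta$ every $w$ satisfies

$$S_\ell(w)\le(1+a)\hat S_\ell(w)+O\!\left(\Big(1+\frac1a\Big)\frac{L^2B^2(1+\log(1/\delta))}{\lambda n}\right). \tag{2}$$

The error term depends on the loss only through $L$. It is therefore natural to ask whether "for all $\ell$" can be moved inside the probability. Such a statement is needed when the loss is itself fitted to the sample, or when one sample serves many users with different losses. At the slow rate $1/\sqrt n$, this uniformity costs only a constant factor (Lemma 9 below).

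At the fast rate it has a polynomial cost, and unlike (2), the answer depends on the norm. The worst-case rates, in units of $L^2B^2/\lambda$, are:

| | one loss [1] | all convex $L$-Lipschitz losses at once |
|---|---|---|
| Euclidean norm | $1/n$ | $\Theta(n^{-6/7})$ |
| arbitrary norm | $1/n$ | $\Theta(n^{-4/5})$ |

Informally, a convex loss has room for $m$ independent slope changes of size $1/m$, each acting on a $1/m$ fraction of the data. These move the minimizer by $m^{-2}$ in each of $m$ directions. The motions can act as switches that add up $m$ sampling errors with any chosen signs, for a total of $\sqrt{m/n}$. The switches work as long as this total is below $m^{-2}$, which gives $m=n^{1/5}$. In Euclidean space, a switch works by carrying examples across a steep bend of the loss. Doing so costs objective value and limits the motion to $m^{-3}$, which gives $m=n^{1/7}$. In both cases the rate is $m/n$.

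## 2 Main Result

Let $W$ be a closed convex subset of a separable Banach space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The symbols $C,c,O(\cdot),\lesssim$ involve only absolute constants. As usual, we suppress questions of measurability of suprema.

**Data and losses** We assume $\|x\|_*\le B$ and $\mathbb E|b|<\infty$. Let $\mathcal L$ be the class of all convex $L$-Lipschitz functions on $\mathbb R$.

**Regularizer** We assume that $r:W\to\mathbb R$ is lower semicontinuous and $\lambda$-strongly convex. Each $F_\ell$ then has a unique minimizer $w_\ell$, and

$$S_\ell(w)\ge\tfrac\lambda2\|w-w_\ell\|^2. \tag{3}$$

**Geometry** For a set $U$ of vectors, and independent standard Gaussians $\gamma_i$, define

$$\mathrm{wd}(U)=\sup_{N\ge1}\ \sup_{\|x_i\|_*\le1}\ \frac1{\sqrt N}\,\mathbb E\sup_{u\in U}\sum_{i=1}^N\gamma_i\langle u,x_i\rangle .$$

Let $T\in[1,\infty]$ be an upper bound on the width of the unit ball. In a Hilbert space we may take $T=1$.

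**Theorem 1.** *Let*

$$D=\min\{\,n^{1/5},\ n^{1/7}+T^2\log^2(2n)\,\}.$$

*For any $a>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for all $\ell\in\mathcal L$ and all $w\in W$:*

$$S_\ell(w)\le(1+a)\hat S_\ell(w)+C\Big(1+\frac1a\Big)\frac{L^2B^2\,(D+\log(1/\delta))}{\lambda n}.$$

For SVM-type objectives, the regularization parameter can be chosen from the data as well.

**Corollary 2.** *Let $W$ be a Hilbert space, $b=0$ and $r(w)=\frac\lambda2\|w\|^2$. With probability at least $1-\delta$, for all $\ell\in\mathcal L$, all $\lambda>0$ and all $w$,*

$$S_\ell(w)\le2\hat S_\ell(w)+\frac{CL^2B^2}{\lambda}\Big(n^{-6/7}+\frac{\log(1/\delta)}n\Big).$$

Indeed, substituting $w=v/\lambda$ turns $\lambda F_\ell$ into the objective with parameter $1$ and loss $z\mapsto\lambda\ell(z/\lambda)$, which again belongs to $\mathcal L$.

The exponent $6/7$ also applies to $r(w)=\frac\lambda2\|w\|_p^2$ with $1<p\le2$. This regularizer is $(p-1)\lambda$-strongly convex, and Lemma 6 with $\ell=0$ gives $T^2\le1/(p-1)$.

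The proof of Theorem 1 shows that few predictors can be reached by varying the loss.

**Theorem 3.** *In any norm, the set $\{w_\ell:\ell\in\mathcal L\}$ can be covered by $\exp\big(C(LB/(\lambda\varepsilon))^{2/3}\big)$ balls of radius $\varepsilon$. The exponent $2/3$ is optimal, even in Euclidean space.*

## 3 Lower Bounds for Every Algorithm

An algorithm here is any rule, possibly randomized, that maps a sample to a family of predictors $(\hat w_\ell)_{\ell\in\mathcal L}$ in $W$.

**Theorem 4.** *Let $L=B=1$ and $n\ge1$.*

*(i) Let $r(w)=\frac12\|w\|_2^2$ and $b=0$, in a suitable dimension $O(n^{1/7})$. For every algorithm there is a distribution under which $\sup_\ell S_\ell(\hat w_\ell)\ge c\,n^{-6/7}$ with probability at least $1/3$.*

*(ii) Let $r(w)=\lambda\sum_jw_j\log w_j$ on a probability simplex with the $\ell_1$ norm, for a suitable dimension and $\lambda$ depending on $n$. For every algorithm there is a distribution under which $\sup_\ell S_\ell(\hat w_\ell)\ge c/(\lambda n^{4/5})$ with probability at least $1/3$.*

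*In both cases it suffices to use non-negative, non-increasing, differentiable losses with $\ell'(0)<0$.*

The rescaling at the start of Section 4 transfers both bounds to any prescribed $L,B,\lambda$. In case (ii) it dilates the simplex.

Both constructions hide a vector $\omega\in\{\pm1\}^m$. To generate an example, draw $i$ uniformly from $\{1,\dots,m\}$ and a sign $\xi$ with $\mathbb E[\xi\mid i]=\mu\omega_i$. Independently, draw one of three *types* uniformly. The example is a fixed function of $i$, $\xi$ and the type. Write $w_\ell(\omega)$ for the resulting population minimizer and $d_H$ for Hamming distance.

**Lemma 5.** *Let $\mu\le1/2$ and $n\mu^2/m\le1/100$. Suppose a finite family of losses has the following property: whenever $d_H(\omega,\omega')\ge m/8$, some member $\ell$ satisfies $\|w_\ell(\omega)-w_\ell(\omega')\|\ge\Delta$. Then for every algorithm there is an $\omega$ under which, with probability at least $1/3$, some member satisfies $S_\ell(\hat w_\ell)\ge\lambda\Delta^2/8$.*

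*Proof.* This is Assouad's argument. Flipping one coordinate of $\omega$ changes the law of the sample by Kullback–Leibler divergence at most $\frac nm\mu\log\frac{1+\mu}{1-\mu}\le0.03$, and hence by total variation at most $1/8$. For uniform $\omega$, every estimate $\hat\omega$ therefore has $\mathbb E\,d_H(\hat\omega,\omega)\ge7m/16$. It follows that $\Pr[d_H(\hat\omega,\omega)\ge m/8]\ge5/14$.

Let $\hat\omega$ be any vector with $\|\hat w_\ell-w_\ell(\hat\omega)\|<\Delta/2$ for every member $\ell$, and let it be arbitrary if there is none. If all the sub-optimalities are below $\lambda\Delta^2/8$, then $\omega$ itself qualifies by (3). The separation property then gives $d_H(\hat\omega,\omega)<m/8$. □

Our losses have the form $\ell_\sigma(z)=\int_z^\infty\alpha_\sigma$ for $\sigma\in\{\pm1\}^m$, where $\alpha_\sigma:\mathbb R\to[0,1]$ is continuous and non-increasing. Put $p_i=\frac12-\frac i{4m}$. For every $\sigma$, the numbers $p_i+\frac{\sigma_i}{8m}$ lie in $(0,\frac12)$ and are non-increasing in $i$.

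**Proof of Theorem 4(i).** Take $m=\max\{8,\lceil n^{1/7}\rceil\}$ and $\mu=1/(512m^3)$, so that $n\mu^2/m\le1/100$. Let $e_0,e_1,\dots,e_m,e_*$ be an orthonormal basis and put $t_i=\frac12+\frac i{2m}$. The examples, all of norm at most one, and their intended weights are:

| type | $x$ | weight $\alpha$ |
|---|---|---|
| control | $\frac12(t_ie_0+e_i)$ | $p_i+\frac{\sigma_i}{8m}$ |
| balance | $\frac18e_0-p_ie_i$ | $\frac12$ |
| signal | $\frac1{32m}e_i+\frac\xi2e_*$ | $\frac{3-\sigma_i}4$ |

The vector $w=\mathbb E[\alpha x]$ has coordinates

$$w[0]\in\Big[\frac1{48},1\Big],\qquad w[i]=\frac{7\sigma_i+3}{384m^2},\qquad w[*]=\frac\mu{24m}\sum_i(3-\sigma_i)\omega_i. \tag{4}$$

Only $w[*]$ depends on $\omega$. Note that $\frac1{96m^2}\le\sigma_iw[i]\le\frac1{32m^2}$ and $|w[*]|\le\mu/6$.

Put $\epsilon=1/(64m^2)$. The margins $\langle w,x\rangle$ of the signal, balance and control examples lie within $\epsilon$ of $0$, $w[0]/8$ and $w[0]t_i/2$, respectively. These $m+2$ points are in increasing order, with gaps at least $w[0]/(4m)>2\epsilon$. Moreover, every signal example satisfies

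$$\sigma_i\langle w,x\rangle\ge\frac1{3072m^3}-\frac\mu{12}=\frac\mu{12}.$$

Define $\alpha_\sigma$ by linear interpolation of the following values:

- $1$ on $(-\infty,-\mu/12]$;
- $\frac12$ on $[\mu/12,\ w[0]/8+\epsilon]$;
- $p_i+\frac{\sigma_i}{8m}$ within distance $\epsilon$ of $w[0]t_i/2$;
- $0$ on $[1,\infty)$.

This function is non-increasing, does not depend on $\omega$, and gives each example its intended weight. Hence $w+\mathbb E[\ell_\sigma'(\langle w,x\rangle)x]=0$, so (4) is the minimizer $w_{\ell_\sigma}(\omega)$.

Now let $d_H(\omega,\omega')\ge m/8$, and let $f(\sigma)$ be the value of $w[*]$ under $\omega$ minus its value under $\omega'$. Then

$$f(-\omega)-f(\omega)=\frac{\mu\,d_H(\omega,\omega')}{6m}\ge\frac\mu{48}.$$

Lemma 5 therefore applies with $\Delta=\mu/96$, and $\Delta^2\ge c\,n^{-6/7}$. □

By the Varshamov–Gilbert bound, the vectors (4) for a fixed $\omega$ include $e^{cm}$ points at mutual distance at least $cm^{-3/2}$. This proves the optimality claim in Theorem 3.

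**Proof of Theorem 4(ii).** Take $m=\lceil n^{1/5}\rceil$, $\mu=1/(32m^2)$ and $\lambda=1/(24m^2)$. Again $n\mu^2/m\le1/100$, and $r$ is $\lambda$-strongly convex by Pinsker's inequality. Index the coordinates by $(s,\tau)\in\{\pm1\}^m\times\{\pm1\}$, and use these examples:

| type | $x_{s,\tau}$ | $b$ | weight $\alpha$ |
|---|---|---|---|
| control | $s_i$ | $-3i$ | $p_i+\frac{\sigma_i}{8m}$ |
| balance | $-p_is_i$ | $0$ | $1$ |
| signal | $\xi\tau s_i$ | $0$ | $1$ |

Let $\alpha_\sigma$ equal $1$ on $(-\infty,1]$, equal $p_i+\frac{\sigma_i}{8m}$ on $[3i-1,3i+1]$, vanish on $[3m+2,\infty)$, and be linear in between.

Since $|\langle w,x\rangle|\le1$ on the simplex, the expected loss equals $-\langle w,\mathbb E[\alpha x]\rangle$ plus a constant. The minimizer is thus the Gibbs distribution

$$w_{s,\tau}\ \propto\ \exp\Big(\langle s,\sigma\rangle+\frac{\tau}{4m}\langle s,\omega\rangle\Big).$$

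Its $\tau$-marginal is proportional to $\prod_i\cosh(1+\tau\sigma_i\omega_i/(4m))$. The log-odds of $\tau=1$ therefore equal $q\langle\sigma,\omega\rangle$, where

$$q=\int_{1-1/(4m)}^{1+1/(4m)}\tanh t\,dt\ \in\ \Big[\frac1{4m},\frac1{2m}\Big].$$

Given $d_H(\omega,\omega')\ge m/8$, choose $\sigma=\omega$. The log-odds under $\omega$ and $\omega'$ lie in $[-\frac12,\frac12]$ and differ by at least $1/16$. The logistic function has slope at least $1/5$ on that interval, so the two minimizers are at $\ell_1$-distance at least $1/40$. Lemma 5 gives sub-optimality at least $c\lambda$. Finally, $\lambda=1/(576\lambda m^4)\ge c/(\lambda n^{4/5})$. □

## 4 Proof of Main Result

Measure $x$ in units of $B$, $w$ in units of $LB/\lambda$, predictions and $b$ in units of $LB^2/\lambda$, and objective values in units of $L^2B^2/\lambda$. We may then assume $L=B=\lambda=1$. Write

$$z_w=\langle w,x\rangle-b,\qquad \|u\|_P=(\mathbb E\langle u,x\rangle^2)^{1/2}\le\|u\|,\qquad \mathrm{dev}(\mathcal H)=\sup_{h\in\mathcal H}|\mathbb Eh-\hat{\mathbb E}h|.$$

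As in [1], we localize around the population minimizer and then peel. Because that minimizer now moves with the loss, we first divide $\mathcal L$ into cells whose members have comparable objectives.

Besides Sudakov's minoration and the Sudakov–Fernique comparison [2], we use two standard facts.

**(A)** [3, Theorem 2.7.5] For every probability measure $Q$, the monotone functions $\mathbb R\to[-1,1]$ can be partitioned into $e^{C/\varepsilon}$ sets of $L_3(Q)$-diameter at most $\varepsilon$.

**(B)** Let $\mathcal H_1,\dots,\mathcal H_N$ be classes of functions with $|h|\le M$ and $\mathbb Eh^2\le d^2$. Talagrand's inequality, in Bousquet's form [2, Theorem 12.5], and a union bound give

$$\mathbb E\max_j\mathrm{dev}(\mathcal H_j)\lesssim\max_j\mathbb E\,\mathrm{dev}(\mathcal H_j)+d\sqrt{\frac{\log2N}n}+\frac{M\log2N}n .$$

For singleton classes, the first term on the right is absorbed by the second.

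### Partitioning the losses

**Lemma 6.** *For every $\ell\in\mathcal L$ and $A>0$, the set $\{w:S_\ell(w)\le A\}$ has width at most $\sqrt{2A}$. Any set $U$ can be covered by $\exp(C\,\mathrm{wd}(U)^2/h^2)$ balls of $\|\cdot\|_P$-radius $h$ centered in $U$.*

*Proof.* The first claim is the Gaussian form of a bound of Kakade, Sridharan and Tewari [4]. Let $\Phi(y)=\sup_{w\in W}\{\langle w-w_\ell,y\rangle-S_\ell(w)\}$, so that $\Phi(0)=0$. Strong convexity at midpoints gives

$$\Phi(y+y')+\Phi(y-y')\le2\Phi(y)+\sup_u\{\langle u,y'\rangle-\tfrac14\|u\|^2\}=2\Phi(y)+\|y'\|_*^2 .$$

Adding one symmetric term at a time yields $\mathbb E\,\Phi(t\sum_i\gamma_ix_i)\le t^2N/2$. The expected supremum in the definition of width is therefore at most $A/t+tN/2$. Optimize over $t>0$.

For the second claim, take $M$ points of $U$ at mutual $\|\cdot\|_P$-distance greater than $h$. By the law of large numbers, they are also $h$-separated in the empirical $L_2$ norm of some $x_1,\dots,x_N$. Sudakov's minoration gives $h\sqrt{\log M}\lesssim\mathrm{wd}(U)$. A maximal separated set is the required cover. □

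The next lemma compares two losses near a given predictor, when the displacement from that predictor is controlled only in mean square.

**Lemma 7.** *Given a real random variable $s$ and $h>0$, there is a probability measure $Q$ with the following property. For every Lipschitz function $\psi$ and every random variable $v$, possibly dependent on $s$,*

$$\mathbb E|\psi(s+v)-\psi(s)|\le2\|\psi'\|_{L_3(Q)}\big(h+\mathbb Ev^2/h\big).$$

*Proof.* Let $Q$ be the law of $s$ convolved with the density $\kappa(t)=h/(2(h+|t|)^2)$. Hölder's inequality, applied jointly to the expectation and the integral, gives

$$\mathbb E\Big|\int_0^v\psi'(s+t)\,dt\Big|\le\|\psi'\|_{L_3(Q)}\Big(\mathbb E\int_0^{|v|}\kappa(t)^{-1/2}dt\Big)^{2/3}.$$

The last integral equals $\sqrt{2/h}\,(h|v|+v^2/2)\le\sqrt{2/h}\,(h^2+v^2)$. The second factor is thus at most $2^{1/3}h(1+\mathbb Ev^2/h^2)$. □

**Lemma 8.** *For each $k\in\{1,2,4,\dots\}$, the class $\mathcal L$ has a partition into at most $e^{Ck}$ cells with the following property. If $\ell,\tilde\ell$ share a cell and $\psi=\ell-\tilde\ell$, then for all $w\in W$,*

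$$\mathbb E|\psi(z_w)-\psi(z_{w_\ell})|\le8k\,S_\ell(w)+10k^{-3}, \tag{5}$$

$$S_{\tilde\ell}(w)\le9k\,S_\ell(w)+10k^{-3}. \tag{6}$$

*Proof.* We obtain level $k$ by refining level $k/2$, starting from the trivial partition when $k=1$. Within each cell to be refined,

$$S_{\tilde\ell}(w_\ell)\le80k^{-3}. \tag{7}$$

For $k\ge2$, this is (6) at the preceding level. For $k=1$, note that

$$\|w_\ell-w_{\tilde\ell}\|^2\le S_\ell(w_{\tilde\ell})+S_{\tilde\ell}(w_\ell)=\mathbb E[\psi(z_{w_{\tilde\ell}})-\psi(z_{w_\ell})]\le2\|w_\ell-w_{\tilde\ell}\|,$$

so the sum of the two sub-optimalities is at most $4$.

By (7) and Lemma 6, the minimizers belonging to one cell can be covered by $e^{Ck}$ balls of $\|\cdot\|_P$-radius $h=k^{-2}$. Split the cell by assigning each loss to a ball containing its minimizer.

For a ball with center $w_0$, take $Q$ from Lemma 7 with $s=z_{w_0}$. Right derivatives of losses are monotone. By (A), we can split again into $e^{Ck}$ parts, within each of which $\|\psi'\|_{L_3(Q)}\le1/k$. These parts are the cells of level $k$. The logarithm of their total number is at most $C(1+2+4+\dots+k)\le2Ck$.

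Within a new cell, Lemma 7 gives

$$\mathbb E|\psi(z_w)-\psi(z_{w_0})|\le2k^{-3}+2k\|w-w_0\|_P^2 .$$

For $w=w_\ell$ or $w=w_{\tilde\ell}$, this is at most $4k^{-3}$. For general $w$, (3) gives $\|w-w_0\|_P^2\le4S_\ell(w)+2k^{-4}$, so it is at most $8kS_\ell(w)+6k^{-3}$. The triangle inequality proves (5), and also (5) with $z_{w_{\tilde\ell}}$ in place of $z_{w_\ell}$. The latter implies (6), because

$$S_{\tilde\ell}(w)=F_\ell(w)-F_\ell(w_{\tilde\ell})-\mathbb E[\psi(z_w)-\psi(z_{w_{\tilde\ell}})]$$

and $F_\ell(w)-F_\ell(w_{\tilde\ell})\le S_\ell(w)$. □

By (3) and (6), losses in one cell satisfy

$$\|w_\ell-w_{\tilde\ell}\|\le\sqrt{20}\,k^{-3/2}. \tag{8}$$

We also saw that the set of all minimizers has diameter at most $2$. Together these prove the covering bound in Theorem 3.

### Local deviations

Around a fixed center, varying the loss costs only a constant factor.

**Lemma 9.** *Fix $w_0$. Let $U$ contain $0$, lie in the ball of radius $R$, and have width at most $R$. Then*

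$$\mathbb E\,\mathrm{dev}\{\ell(z_{w_0+u})-\ell(z_{w_0}):\ell\in\mathcal L,\ u\in U\}\lesssim R/\sqrt n .$$

*Proof.* For $t\in[-\infty,\infty]$, put $\varphi_t(s,v)=\int_0^v\mathbf 1\{s+z>t\}\,dz$. The right derivative of $\ell$ satisfies $\ell'=-1+\int_{-1}^1\mathbf 1\{\ell'>y\}\,dy$. Since it is monotone, there are thresholds $t(y)$ with

$$\ell(s+v)-\ell(s)=-\varphi_{-\infty}(s,v)+\int_{-1}^1\varphi_{t(y)}(s,v)\,dy .$$

It thus suffices to treat the functions $\varphi_t(z_{w_0},\langle u,x\rangle)$, a class that contains zero.

Fix the sample and write $s_i=\langle w_0,x_i\rangle-b_i$. By symmetrization, it is enough to show that $\mathbb E\sup_{t,u}\sum_i\gamma_i\varphi_t(s_i,\langle u,x_i\rangle)\lesssim R\sqrt n$.

Let $c_i(t)$ be $t-s_i$ clipped to $[-R,R]$. For $|v|\le R$,

$$\varphi_t(s_i,v)=[v-c_i(t)]_+-[-c_i(t)]_+ ,$$

which is 1-Lipschitz in each of $v$ and $c_i(t)$. By Sudakov–Fernique, the expected supremum is at most

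$$\sqrt2\,\mathbb E\sup_u\sum_i\gamma_i\langle u,x_i\rangle+\sqrt2\,\mathbb E\sup_t\sum_i\gamma_ic_i(t).$$

The first expectation is at most $R\sqrt n$. For the second, write $c_i(t)=-R+\int_{-R}^R\mathbf 1\{s_i+y<t\}\,dy$ and sort the $s_i$. That expectation is then at most $2R\,\mathbb E\max_j|\sum_{i\le j}\gamma_i|\le4R\sqrt n$, by Doob's inequality. □

We now let the center move. Define

$$g_{\ell,w}=\ell(z_w)-\ell(z_{w_\ell}),\qquad I(\rho)=\{(\ell,w):S_\ell(w)\le\rho^2\},$$

and let $Z(\rho)=\mathrm{dev}\{g_{\ell,w}:(\ell,w)\in I(\rho)\}$. On $I(\rho)$ we have $|g_{\ell,w}|\le\|w-w_\ell\|\le\sqrt2\rho$.

**Lemma 10.** *For $\rho\ge1/n$, we have $\mathbb EZ(\rho)\lesssim(\rho+\rho^{3/4})/\sqrt n$.*

*Proof.* Let $k\ge1$ be the least power of two with $k\ge\rho^{-1/2}$. Fix a cell of level $k$ and a loss $\ell_0$ in it. If $\ell$ is in this cell and $S_\ell(w)\le\rho^2$, then (6) places both $w$ and $w_\ell$ in the set $\{S_{\ell_0}\le19k\rho^2\}$.

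Apply Lemma 9 to this set, centered at $w_{\ell_0}$. By (3) and Lemma 6, we may take $R=\sqrt{38k}\,\rho$. Each $g_{\ell,w}$ is a difference of two functions from Lemma 9, so the expected deviation over the cell is $O(\rho\sqrt{k/n})$. Since $k\le2n$, fact (B) gives the same bound for the maximum over all cells. Finally, $\rho\sqrt k\lesssim\rho+\rho^{3/4}$. □

To improve the exponent, we use the fact that sub-optimality also limits how much the loss can bend between two predictors.

**Lemma 11.** *For $1/n\le\rho\le1$, we have $\mathbb EZ(\rho)\lesssim\big(\rho^{5/6}+T\rho\log(2/\rho)\big)/\sqrt n$.*

*Proof.* Assume $T<\infty$. For each power of two $k$, Lemma 6 partitions the ball $\{\|u\|\le\sqrt2\rho\}$ into $e^{Ck}$ sets of $\|\cdot\|_P$-diameter at most $T\rho/\sqrt k$. Classify each $(\ell,w)\in I(\rho)$ by the level-$k$ cell of $\ell$ and by the set containing $w-w_\ell$. This divides $I(\rho)$ into $e^{Ck}$ *pieces*.

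*Diameter of a piece.* Let $(\ell,w)$ and $(\tilde\ell,\tilde w)$ share a piece, with associated functions $g$ and $\tilde g$. Write

$$s=z_{w_\ell},\quad s+v=z_w,\qquad\tilde s=z_{w_{\tilde\ell}},\quad\tilde s+\tilde v=z_{\tilde w},\qquad\psi=\ell-\tilde\ell.$$

Let $J(y,y')=\ell(y)+\ell(y')-2\ell(\frac{y+y'}2)\ge0$. For any $w_1,w_2\in W$, convexity of $r$ gives

$$\mathbb EJ(z_{w_1},z_{w_2})\le F_\ell(w_1)+F_\ell(w_2)-2F_\ell(\tfrac{w_1+w_2}2)\le S_\ell(w_1)+S_\ell(w_2). \tag{9}$$

Direct expansion shows that

$$\begin{aligned}g-\tilde g={}&2\Big[\ell\big(\tfrac{s+\tilde s+v}2\big)-\ell\big(\tfrac{s+\tilde s+\tilde v}2\big)\Big]\\&+J(s+v,\tilde s)-J(s,\tilde s+\tilde v)+\big[\psi(\tilde s+\tilde v)-\psi(\tilde s)\big].\end{aligned}$$

The first line is at most $|v-\tilde v|$ in absolute value. Let $Y$ be the sum of the absolute values of the three terms on the second line. Apply (9), and then (5) and (6) with the two losses interchanged. This gives $\mathbb EY\lesssim k^{-3}+k\rho^2$.

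Since also $|g-\tilde g|\le3\rho$, we have $|g-\tilde g|\le|v-\tilde v|+\min(Y,3\rho)$. Using $\min(Y,3\rho)^2\le3\rho Y$, we obtain

$$\big(\mathbb E(g-\tilde g)^2\big)^{1/2}\lesssim d_k:=T\rho\,k^{-1/2}+\rho^{1/2}k^{-3/2}+\rho^{3/2}k^{1/2}. \tag{10}$$

*Chaining.* Let $m$ be the power of two in $[\rho^{-1/3},2\rho^{-1/3})$, and let $K=m^2$. Choose a representative of every piece. For a pair in $I(\rho)$ with function $g$, let $g_k$ be the function of its level-$k$ representative. Then

$$g=g_m+\sum_{m\le k<K}(g_{2k}-g_k)+(g-g_K),$$

where $k$ runs over powers of two. We apply (B) to each term.

- The term $g_m$ ranges over $e^{Cm}$ functions, each bounded by $\sqrt2\rho$.
- The term $g_{2k}-g_k$ ranges over $e^{Ck}$ functions bounded by $3\rho$. By (10), their $L_2$ norms are $O(d_k)$.
- The term $g-g_K$ ranges over $e^{CK}$ classes, one for each piece. Their members are bounded by $3\rho$ and have $L_2$ norm $O(d_K)$.

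In the last case we also need the expected deviation of each class. Since $K^{-3/2}\le\rho$, (8) shows that all the points $w$ and $w_\ell$ in one piece lie within distance $6\rho$ of a fixed minimizer. Lemma 9, applied to that ball with $R=6T\rho$, bounds the expected deviation by $O(T\rho/\sqrt n)$.

Adding these contributions,

$$\begin{aligned}\sqrt n\,\mathbb EZ(\rho)&\lesssim\rho\sqrt m+T\rho+\sum_{m\le k\le K}d_k\sqrt k+\frac{\rho K}{\sqrt n}\\&\lesssim\rho\sqrt m+T\rho\log(2m)+\frac{\rho^{1/2}}m+\rho^{3/2}K+\frac{\rho K}{\sqrt n}.\end{aligned}$$

The first, third and fourth terms are $O(\rho^{5/6})$. The fifth is at most the fourth, because $\rho\ge1/n$. □

### Completing the proof of Theorem 1

We first check that

$$\mathbb EZ(\rho)\lesssim\rho\sqrt{D/n}\qquad\text{for all }\rho\ge\sqrt{D/n}. \tag{11}$$

For $\rho\ge1$, this follows from Lemma 10. Suppose $\rho<1$. If $D=n^{1/5}$, then $\rho^{-1/4}\le n^{1/10}=\sqrt D$, and Lemma 10 again applies. Otherwise $\rho\ge n^{-3/7}$, so $\rho^{-1/6}\le n^{1/14}$, and Lemma 11 applies.

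Put $\nu=(D+\log(1/\delta))/n$, and let $\rho_j=2^j\rho_0$ for some $\rho_0\ge\sqrt\nu$. McDiarmid's inequality gives $Z(\rho)\le\mathbb EZ(\rho)+2\rho\sqrt{t/n}$ with probability at least $1-e^{-t}$. Use this at $\rho_j$ with $t=\log(1/\delta)+j+1$. By (11), there is an absolute constant $C_1\ge1$ such that, with probability at least $1-\delta$,

$$Z(\rho_j)\le C_1\rho_j\sqrt{(j+1)\nu}\qquad\text{for all }j\ge0 .$$

Choose $\eta=a/(1+a)$ and $\rho_0=4C_1\sqrt\nu/\eta$. On this event, $Z(\rho_j)\le\eta\rho_j^2/4$ for all $j$.

Given $\ell$ and $w$, take the least $j$ with $S_\ell(w)\le\rho_j^2$. The regularizer cancels in the difference between the population and empirical objectives, so

$$S_\ell(w)\le\hat F_\ell(w)-\hat F_\ell(w_\ell)+Z(\rho_j)\le\hat S_\ell(w)+\eta\rho_j^2/4 .$$

If $j=0$, the last term equals $4C_1^2(1+1/a)\nu$. If $j>0$, it is at most $\eta S_\ell(w)$, and rearranging gives $S_\ell(w)\le(1+a)\hat S_\ell(w)$. This proves Theorem 1. □

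## 5 Comparison with Previous Guarantees

The closest result is [1], whose localization and peeling, based on [5], we have followed. Later fast rates, such as the stability bounds of Klochkov and Zhivotovskiy [6] and the bounds for Lipschitz convex losses of Chinot, Lecué and Lerasle [7], also fix the loss before sampling.

The best simultaneous guarantee that we know how to extract from earlier work comes from a union bound. Convex Lipschitz functions on an interval have sup-norm entropy of order $\varepsilon^{-1/2}$ [8]. When predictions and responses are bounded, applying (2) over an $\varepsilon$-net gives error $\varepsilon+\varepsilon^{-1/2}/n$, which is $n^{-2/3}$ at best. Theorem 1 improves on this in every norm and allows unbounded responses. Theorem 4 shows that the new exponents are optimal.

Learning for many losses at once is also the subject of omniprediction [9]. There, a single predictor must compete under each loss, after post-processing, with an unregularized comparator class. For linear comparators, Hu, Tian and Yang [10] obtain sample complexity about $\varepsilon^{-4}$, and about $\varepsilon^{-2}$ for bi-Lipschitz links. Our problem is different: it allows one linear predictor per loss and measures the regularized objective. Feng, Kao, Xu and Samworth [11] fit a convex loss to the data in linear regression, and analyze the resulting estimator asymptotically using cross-fitting. Theorem 1 gives a finite-sample bound for any rule that selects a loss from $\mathcal L$, without splitting the sample.

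Comparing two minimizers through the increment of the difference of their objectives is a familiar step in stability analysis [12]. The alternation of two coverings in Lemma 8 is a nonlinear analogue of the product rule for entropy numbers of operators [13]. To our knowledge, the resulting partition, the estimate (10), and the constructions of Section 3 are new.

## 6 Summary

One sample minimizes the regularized objective for every convex Lipschitz loss at once, at rate $n^{-6/7}$ in Hilbert space and $n^{-4/5}$ in an arbitrary norm. Empirical minimization attains these rates, and no algorithm improves on them in the worst case. Thus most of the gain from $1/\sqrt n$ to $1/n$ survives a data-dependent choice of loss, because the set of reachable minimizers has metric entropy only $\varepsilon^{-2/3}$.

Our lower bounds are minimax statements, with distributions that depend on $n$. We have not determined whether a single distribution can force these rates at every sample size.
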